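# A Short Proof of the Convex Hull Characterization of Lexicographic Orderings

Claude

*Autonomous unpublished manuscript*

**Abstract** Given integral vectors $\mathbf 0\le\boldsymbol\alpha\le\mathbf u$ of dimension $p$, let $S$ consist of the integral vectors between $\mathbf 0$ and $\mathbf u$ that do not exceed $\boldsymbol\alpha$ lexicographically. The convex hull of $S$ is known to be described by the variable bounds and $p$ explicit inequalities. This paper gives a short, self-contained proof of that theorem. Once the lower bounds are set aside, an extreme point of the system is identified in a single step, from the first entry in which it differs from $\boldsymbol\alpha$. The proof needs only the definition of the coefficients and elementary facts of linear programming.

**Keywords** convex hull, lexicographic ordering, knapsack problem

## 1 Introduction

Given $p\ge1$ and $\boldsymbol\alpha,\mathbf u\in\mathbb Z^p$ with $\mathbf 0\le\boldsymbol\alpha\le\mathbf u$, this paper concerns the set

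$$S\equiv\{\mathbf x\in\mathbb Z^p_{\ge0}:\ \mathbf x\le\mathbf u,\ \mathbf x\preceq\boldsymbol\alpha\},\tag{1}$$

where $\mathbf x\preceq\boldsymbol\alpha$ means that $\mathbf x=\boldsymbol\alpha$, or that $x_t<\alpha_t$ at the first index $t$ where the two vectors differ. Our purpose is to simplify the proof of the linear description of $\operatorname{conv}(S)$ given by Adams, Belotti, and Shen [1, Theorem 2] and, independently, by Gupte [5]. The statement in [1] includes the normalizations $\mathbf u>\mathbf 0$ and $\alpha_1=u_1$. We need neither.

Sets of the form (1) model the digits of a bounded integer variable in a fixed base, as well as knapsack constraints whose coefficients decrease rapidly. In the binary case $\mathbf u=\mathbf 1$, the description consists of bounds and minimal cover inequalities; see [4, 6, 7].

Several proofs are available for general $\mathbf u$. The work [1] derives a product formula for the coefficients, inverts triangular submatrices of the constraint matrix, and changes variables to reach a system with the consecutive ones property. The work [5] analyzes a dynamic program to show that, for each nonzero objective, one of the proposed inequalities is binding at all optimal solutions. Barbato, Grappe, Lacroix, and Pira [2] build a flow formulation for the convex hull of the componentwise maximal points and project it. A further argument then describes the submissive of this hull, that is, the set of all vectors lying below one of its points. Conforti, De Santis, Di Summa, and Rinaldi [3, Theorem 2.2] treat, in the variables $\mathbf u-\mathbf x$, the variant of (1) without lower bounds. They classify the facets by induction on the dimension. In that variant, zero entries of $\boldsymbol\alpha$ play no special role.

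The works [2, 3] are closest to this one, and the idea of working without lower bounds is taken from them. The points $\mathbf v^t$ of Section 2 and the calculations in Lemmas 1 and 2 are also known; see [1, Theorem 1 and Lemma 2] and [5, Section 3]. The contribution here is the proof of Lemma 3, which finds the extreme points directly from the inequalities: if an extreme point first differs from $\boldsymbol\alpha$ in entry $t$, then every constraint binding there is also binding at $\mathbf v^t$, so the two points coincide. This comparison takes the place of the matrix inversion and total unimodularity in [1], the dynamic program in [5], the extended formulation and projection in [2], and the inductive facet analysis in [3]. No result of these papers is assumed.

## 2 Characterization of Valid and Binding Inequalities

We use the coefficients of [1]. For each $i\in\{1,\dots,p\}$, they are defined in the order $j=i,i-1,\dots,1$ by

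$$\gamma_{ij}=\begin{cases}1&\text{if } j=i,\\ 0&\text{if } j<i,\ \alpha_j=0,\\ \sum_{k=j+1}^{i}\gamma_{ik}(u_k-\alpha_k)&\text{if } j<i,\ \alpha_j>0.\end{cases}\tag{2}$$

Write $s_i(\mathbf x)\equiv\sum_{j\le i}\gamma_{ij}(\alpha_j-x_j)$, and let

$$P\equiv\{\mathbf x\in\mathbb R^p:\ x_i\le u_i\text{ and } s_i(\mathbf x)\ge0\text{ for } i=1,\dots,p\},$$

$$\bar F\equiv P\cap\mathbb R^p_{\ge0},\qquad F\equiv P\cap\mathbb Z^p_{\ge0}.\tag{3}$$

The sets $F$ and $\bar F$ are those of [1].

Two observations follow from the definitions. First, every $\gamma_{ij}$ is nonnegative because $\boldsymbol\alpha\le\mathbf u$. Hence

$$\mathbf x\in P\ \text{ and }\ \mathbf y\le\mathbf x\quad\Longrightarrow\quad\mathbf y\in P.\tag{4}$$

Second, suppose that $\mathbf x\in P$ first differs from $\boldsymbol\alpha$ in entry $t$. Then $s_t(\mathbf x)$ reduces to its last term, which is nonnegative and nonzero, so

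$$s_t(\mathbf x)=\alpha_t-x_t>0.\tag{5}$$

Now, for each $t$ with $\alpha_t>0$, define the nonnegative integral vector

$$\mathbf v^t\equiv(\alpha_1,\dots,\alpha_{t-1},\ \alpha_t-1,\ u_{t+1},\dots,u_p)^T.$$

**Lemma 1** *If $\alpha_t>0$, then $s_t(\mathbf v^t)=1$ and $s_i(\mathbf v^t)=0$ for all $i\ne t$.*

*Proof* The cases $i\le t$ are immediate. For $i>t$, the last line of (2) gives

$$s_i(\mathbf v^t)=\gamma_{it}-\sum_{k=t+1}^{i}\gamma_{ik}(u_k-\alpha_k)=0.\qquad\square$$

**Lemma 2** *The sets in (1) and (3) satisfy $S=F$.*

*Proof* Both sets contain $\boldsymbol\alpha$, so let $\mathbf x$ first differ from $\boldsymbol\alpha$ in entry $t$. If $\mathbf x\in F$, then $x_t<\alpha_t$ by (5), and so $\mathbf x\in S$. If $\mathbf x\in S$, then $0\le x_t\le\alpha_t-1$, so that $\alpha_t>0$ and $\mathbf x\le\mathbf v^t$. Lemma 1 gives $\mathbf v^t\in P$, and then (4) gives $\mathbf x\in F$. $\square$

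The next example illustrates Lemma 1 on the data of [1, Example 1].

*Example 1* Take $\boldsymbol\alpha^T=(3,4,1,0,2)$ and $\mathbf u^T=(3,4,5,3,4)$. Then

$$\mathbf v^1=(2,4,5,3,4)^T,\quad \mathbf v^2=(3,3,5,3,4)^T,\quad \mathbf v^3=(3,4,0,3,4)^T,\quad \mathbf v^5=(3,4,1,0,1)^T,$$

and there is no $\mathbf v^4$ because $\alpha_4=0$. Multiplying the matrix of the $\gamma_{ij}$ by the four columns $\boldsymbol\alpha-\mathbf v^t$ produces the values $s_i(\mathbf v^t)$:

$$\begin{bmatrix}1&0&0&0&0\\0&1&0&0&0\\4&4&1&0&0\\15&15&3&1&0\\10&10&2&0&1\end{bmatrix}
\begin{bmatrix}1&0&0&0\\0&1&0&0\\-4&-4&1&0\\-3&-3&-3&0\\-2&-2&-2&1\end{bmatrix}
=\begin{bmatrix}1&0&0&0\\0&1&0&0\\0&0&1&0\\0&0&0&0\\0&0&0&1\end{bmatrix}.$$

## 3 Convex Hull Representation

We use three textbook facts [8, Chapters 7 and 8].

(a) An extreme point of a polyhedron is the only vector that satisfies with equality all the constraints binding at that point.

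(b) A linear function that is bounded above on a nonempty polyhedron containing no line attains its maximum at an extreme point.

(c) A vector $\mathbf x$ lies in the convex hull of a finite set $X$ if, for every $\mathbf c$, some $\mathbf w\in X$ has $\mathbf c^T\mathbf x\le\mathbf c^T\mathbf w$.

**Lemma 3** *Every extreme point of $P$ is either $\boldsymbol\alpha$ or a vector $\mathbf v^t$ with $\alpha_t>0$, and therefore belongs to $F$.*

*Proof* Let $\hat{\mathbf x}\ne\boldsymbol\alpha$ be an extreme point of $P$, and let $t$ be the first entry in which it differs from $\boldsymbol\alpha$. By (5), $s_t(\hat{\mathbf x})>0$ and $\hat x_t<\alpha_t\le u_t$. Thus neither of the two constraints with index $t$ is binding at $\hat{\mathbf x}$. By (a), the variable $x_t$ must have a nonzero coefficient in some binding constraint. So $\gamma_{it}\neq0$ for some $i>t$, and (2) gives $\alpha_t>0$.

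Each constraint binding at $\hat{\mathbf x}$ is now seen to be binding at $\mathbf v^t$:

- for $s_i(\mathbf x)\ge0$ with $i\ne t$, by Lemma 1;
- for $x_i\le u_i$ with $i<t$, because $v^t_i=\alpha_i=\hat x_i$;
- for $x_i\le u_i$ with $i>t$, because $v^t_i=u_i$.

Hence $\hat{\mathbf x}=\mathbf v^t$ by (a). $\square$

Restoring the lower bounds gives the main result.

**Theorem 1** *For every $p\ge1$ and all $\boldsymbol\alpha,\mathbf u\in\mathbb Z^p$ with $\mathbf 0\le\boldsymbol\alpha\le\mathbf u$,*

$$\operatorname{conv}(S)=\operatorname{conv}(F)=\bar F=\Big\{\mathbf x\in\mathbb R^p_{\ge0}:\ \mathbf x\le\mathbf u,\ \sum_{j\le i}\gamma_{ij}(\alpha_j-x_j)\ge0\ \text{ for } i=1,\dots,p\Big\}.$$

*Proof* Lemma 2 and the convexity of $\bar F$ give $\operatorname{conv}(S)=\operatorname{conv}(F)\subseteq\bar F$. For the reverse containment, take any $\mathbf x\in\bar F$ and $\mathbf c\in\mathbb R^p$, and let $\mathbf d$ have entries $d_j=\max\{c_j,0\}$.

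The polyhedron $P$ contains $\boldsymbol\alpha$. As all its points lie below $\mathbf u$, it contains no line, and the objective $\mathbf d\ge\mathbf 0$ is bounded above on it. By (b) and Lemma 3, this objective is maximized over $P$ at some $\mathbf v\in F$. Obtain $\mathbf w$ from $\mathbf v$ by setting to zero each entry $j$ with $c_j<0$. Then $\mathbf w\in F$ by (4). Since $\mathbf x\ge\mathbf 0$ and $\mathbf x\in P$,

$$\mathbf c^T\mathbf x\le\mathbf d^T\mathbf x\le\mathbf d^T\mathbf v=\mathbf c^T\mathbf w.$$

Hence $\mathbf x\in\operatorname{conv}(F)$ by (c). $\square$

*Remark 1* The comparison in Lemma 3 is made in $P$, rather than in $\bar F$, because a lower bound that is binding at an extreme point of $\bar F$ need not be binding at $\mathbf v^t$. The passage from $\mathbf v$ to $\mathbf w$ accounts for all such bounds at once.

*Example 2* Continue Example 1 with $\mathbf c^T=(3,2,1,-1,1)$, so that $\mathbf d^T=(3,2,1,0,1)$. At $\boldsymbol\alpha,\mathbf v^1,\mathbf v^2,\mathbf v^3,\mathbf v^5$, the objective $\mathbf d$ takes the values $20,23,24,21,19$. The proof therefore selects $\mathbf v=\mathbf v^2$ and returns $\mathbf w^T=(3,3,5,0,4)$. This point of $S$ maximizes $\mathbf c^T\mathbf x$ over $\bar F$, with value $24$.

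## 4 Conclusions and Extensions to Knapsack Polytopes

The description of $\operatorname{conv}(S)$ rests on one property of the recursion (2): it makes all the inequalities $s_i(\mathbf x)\ge0$ with $i\ne t$ binding at $\mathbf v^t$. This property yields both the validity of the inequalities (Lemma 2) and their sufficiency (Lemma 3 and Theorem 1).

The knapsack consequence found in [1, 5] follows as well. Let $\mathbf u\in\mathbb Z^p_{\ge0}$ and $b\ge0$, and let $\mathbf a\in\mathbb R^p_{\ge0}$ satisfy $a_j\ge\sum_{i>j}a_iu_i$ for all $j$. Define

$$K\equiv\{\mathbf x\in\mathbb Z^p_{\ge0}:\ \mathbf x\le\mathbf u,\ \mathbf a^T\mathbf x\le b\},$$

and take $\boldsymbol\alpha$ to be the lexicographically largest member of $K$, so that $K\subseteq S$. Conversely, if $\mathbf x\in S$ first differs from $\boldsymbol\alpha$ in entry $t$, then

$$\mathbf a^T(\boldsymbol\alpha-\mathbf x)\ge a_t-\sum_{i>t}a_iu_i\ge0,$$

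and so $\mathbf x\in K$. Thus $K=S$, and Theorem 1 gives $\operatorname{conv}(K)=\bar F$.
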